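\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\ii}{\mathbf i}
\newcommand{\ph}{\varphi}
\newcommand{\reg}{\Sigma^{\rm reg}}

\title{The cut locus of the projective Reeds--Shepp car on $S^2$\\ for unequal weights of length and curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Take two points of the unit sphere, each with a non-oriented direction, and minimize
$$\int_0^T(1+\beta^2k_\gamma^2)\,|\dot\gamma|^2\,dt$$
among the curves joining them. Here $k_\gamma$ is the geodesic curvature, and cusps and rotations on the spot are allowed. This is a sub-Riemannian problem on the lens space $L(4,1)$, which Boscain and Rossi solved for $\beta=1$.

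We solve it for every other $\beta>0$. The cut locus consists of a Klein bottle, a pinched disc, and two triangles deprived of their common vertex. Its homeomorphism type changes only at $\beta=1$, and the types for $\beta<1$, $\beta=1$ and $\beta>1$ are all different. For $\beta\ne1$ we also count the minimizers reaching each point (there are at most four) and compute the diameter.
\end{abstract}

\section{Introduction}

Let $M$ be a Riemannian surface and $PTM$ the bundle of its tangent lines. Choose two elements of $PTM$ and a weight $\beta>0$. We look for a curve on $M$ that is tangent to the first at time $0$, tangent to the second at time $T$, and solves
\begin{equation}\label{cost}
\int_0^T(1+\beta^2k_\gamma^2)\,|\dot\gamma|^2\,dt\ \to\ \min .
\end{equation}
As in \cite{BR}, the problem is posed for horizontal Lipschitz curves in $PTM$, so the car may reverse and may turn without moving. It is then a contact sub-Riemannian problem. It serves as a model of contour completion in vision and of vessel tracking in retinal images \cite{BDMS,MDSBB}.

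Solving it means deciding where each geodesic from a given point $o$ stops being optimal. These points form the \emph{cut locus} $K$.

\subsection{Earlier work}

\subsubsection{The plane}
On $\R^2$ the weight can be scaled away. For oriented directions the problem was solved by Moiseev and Sachkov \cite{MS,Sa}. For non-oriented directions, Bekkers, Duits, Mashtakov and Sachkov \cite{BDMS} split the set of points with several minimizers into three strata. Their analysis of how the strata meet is mainly numerical, and exhibits two points with four minimizers.

\subsubsection{The sphere}
On the unit sphere $\beta$ cannot be scaled away. Boscain and Rossi \cite{BR} identified $PTS^2$ with $L(4,1)$ and found the cut locus for $\beta=1$, using their results on $SU(2)$ \cite{BR0}. It is made of a one-dimensional stratum $K^{loc}$ adjacent to $o$ and of two-dimensional strata $K^a$ and $K^b$. The value $\beta=1$ is special, because the lifted structure has an extra circle of symmetries and its geodesics are trigonometric. The work of Podobryaev on lens spaces \cite{Po} also concerns metrics with this axial symmetry.

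For $\beta\ne1$ the geodesics involve elliptic integrals of the third kind. On the double cover $SO(3)$, Beschastnyi and Sachkov \cite{BS} integrated them, described the Maxwell sets of the discrete symmetries and bounded the cut time. Mashtakov et al.\ \cite{MDSBB} studied their cusps and computed minimizers numerically. We know of no earlier determination of the cut locus of $PTS^2$ for any $\beta\neq1$.

\subsection{The result}
Our main result, Theorem \ref{main}, describes $K$ for every $\beta\ne1$. We keep the names of \cite{BR} for the strata.
\begin{itemize}
\item $K^b$ is a Klein bottle. (That $L(4,1)$ contains Klein bottles is classical, see \cite{GT}.)
\item $K^a$ is a disc with two boundary points identified. It is attached to $K^b$ along its boundary.
\item $K^{loc}\cup\{o\}$ consists of two triangles with vertex $o$ and bases on $K^b$. For $\beta<1$ each base meets $\partial K^a$ at one point. For $\beta>1$ each base is contained in $\partial K^a$.
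\end{itemize}
No point is reached by more than four minimizers. Four occur at exactly three points if $\beta<1$, and on two arcs and one further point if $\beta>1$. The only point farthest from $o$ is the antipode with the perpendicular direction.

The main difficulty is $K^b$, where geodesics that are not related by a symmetry meet. We locate it by using the squares of the quaternion coordinates, in which the distance on $SO(3)$ is monotone along several fixed directions. One comparison does not follow from monotonicity, and we settle it by a shortcut construction.

Section \ref{s2} sets up the problem. Section \ref{s3} is auxiliary: it derives the description of the distance on $SO(3)$ that we need and passes to the quotient. Its scheme (midpoint coordinates, reflections, Hadamard's theorem) is that of \cite{MS,Sa}, and the reflections on $SO(3)$ are those of \cite{BS}. Section \ref{s4} states and proves the main theorem. The standard facts (A1)--(A4) are collected in the Appendix.

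\section{Length and curvature on the bundle of directions of $S^2$}\label{s2}

From now on $\beta\ne1$. Put
$$p=\max(1,1/\beta),\quad r=\min(1,1/\beta),\quad \delta=p^2-r^2>0,\quad
(m,n)=\begin{cases}(1,2)&\text{if }\beta>1,\\(2,1)&\text{if }\beta<1.\end{cases}$$
Write unit quaternions as $q=q_0+\vec q=q_0+q_1\ii_1+q_2\ii_2+q_3\ii_3$, and identify pure quaternions with $\R^3$. The map
$$S^3\to PTS^2,\qquad q\mapsto[q]=(q\,\ii_n\bar q,\ \R\,q\,\ii_3\bar q)$$
is a covering with fibres $\{\pm q,\pm q\ii_n\}$. It factors through $SO(3)=S^3/\pm1$. By homogeneity we may take $o=[1]$.

Let $\dot q=\frac12q\omega$. The point of $S^2$ moves along the marked line exactly when $\omega_3=0$. Its speed is then $|\omega_m|$, and the line turns at the rate $|\omega_n|$. So \eqref{cost} is the energy of the structure
\begin{equation}\label{sr}
\omega_3=0,\qquad \omega_m^2+\beta^2\omega_n^2=\omega_1^2/p^2+\omega_2^2/r^2,
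\end{equation}
and its minimum is $d^2/T$, where $d$ is the sub-Riemannian distance on $PTS^2$.

We shall work in the tetrahedron $\Sigma=\{x\in\R^4: x_i\ge0,\ \sum x_i=1\}$, with vertices $e_0,\dots,e_3$ and interior $\Sigma^\circ$. Set
$$x(q)=(q_0^2,q_1^2,q_2^2,q_3^2),\qquad [X]=\{[q]:x(q)\in X\}\quad\text{for }X\subset\Sigma .$$
Then $x(q\ii_n)=\sigma x(q)$, where the linear involution $\sigma$ exchanges $e_0$ with $e_n$ and $e_m$ with $e_3$.

\begin{remark}\label{dict}
If $q$ is reached by turning through $\theta_1$, driving a distance $\rho\in[0,\pi]$ and turning through $\theta_2$, then
$$(x_0,x_n)=\cos^2\tfrac\rho2\,\big(\cos^2\tfrac{\theta_1+\theta_2}2,\ \sin^2\tfrac{\theta_1+\theta_2}2\big),\quad
(x_m,x_3)=\sin^2\tfrac\rho2\,\big(\cos^2\tfrac{\theta_1-\theta_2}2,\ \sin^2\tfrac{\theta_1-\theta_2}2\big).$$
\end{remark}

\section{The sub-Riemannian problems on $SO(3)$ and $L(4,1)$}\label{s3}

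\subsection{Expression of geodesics}

By the maximum principle, a unit speed geodesic of \eqref{sr} and its left-trivialized covector $h$ satisfy $\dot g=\frac12g\omega$ and $\dot h=h\times\omega$, with
\begin{equation}\label{ham}
\omega=(p\cos\ph,\ r\sin\ph,\ 0),\qquad h=\Big(\frac{\cos\ph}p,\frac{\sin\ph}r,\frac{\dot\ph}{pr}\Big),\qquad \ddot\ph=-\delta\sin\ph\cos\ph .
\end{equation}
The vector $gh\bar g$ and the number $\nu=(\dot\ph^2+\delta\sin^2\ph)^{1/2}$ are constant.

We parametrize an arc of length $2s$ by $[-s,s]$, and label it by $s$ and by its midpoint data $c=(c_1,c_2,c_3)=(\cos\ph,\sin\ph,\dot\ph)(0)$. When translated to start at $1$, the arc ends at $q=g(-s)^{-1}g(s)$.

Define functions of $s$, depending on $\nu$, by
\begin{align}
S'&=CN,& C'&=-\nu^2SN,& N'&=-\delta SC,\notag\\
f_0'&=-pCf_1,& f_1'&=pCf_0-r\nu^2Sf_3,& f_3'&=rSf_1,\label{ode}
\end{align}
with $(S,C,N)(0)=(0,1,1)$ and $(f_0,f_1,f_3)(0)=(1,0,0)$, and put
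$$f_2=rSf_0+pCf_3 .$$
For $\nu>0$, the functions $\nu S,C,N$ are Jacobi's $\mathrm{sn},\mathrm{cn},\mathrm{dn}$ of $\nu s$ with modulus $\sqrt\delta/\nu$. We have $C^2+\nu^2S^2=N^2+\delta S^2=f_0^2+f_1^2+\nu^2f_3^2=1$. Differentiation gives
\begin{equation}\label{id1}
Nf_1=pSf_0+rCf_3,\qquad f_2'=N(rCf_0-p\nu^2Sf_3),
\end{equation}
and therefore
\begin{equation}\label{id2}
\begin{aligned}
pNf_1-rf_2&=\delta Sf_0,&\qquad CNf_1-Sf_1'&=rf_3,\\
CNf_2-Sf_2'&=pNf_3,& pf_2-rNf_1&=\delta Cf_3 .
\end{aligned}
\end{equation}

\begin{proposition}
The arc $(c,s)$ ends at
\begin{equation}\label{end}
q=W^{-1/2}(f_0,\ c_1f_1,\ c_2f_2,\ c_3f_3),\qquad W=1-\delta c_2^2S^2>0 .
\end{equation}
\end{proposition}

\begin{proof}
The addition formulas for Jacobi's functions read
\begin{equation}\label{add}
(\cos\ph,\sin\ph,\dot\ph)(\pm s)=W^{-1}\big(c_1C\mp c_2c_3SN,\ c_2CN\pm c_1c_3S,\ c_3N\mp\delta c_1c_2SC\big).
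\end{equation}
So $\omega^\pm=\frac12(\omega(s)\pm\omega(-s))$ are given by
$$W\omega^+=(pc_1C,\ rc_2CN,\ 0),\qquad W\omega^-=(-pc_2c_3SN,\ rc_1c_3S,\ 0).$$
The endpoint solves $q'=\frac12(\omega(-s)q+q\,\omega(s))$ with $q(0)=1$, that is,
$$q_0'=-\omega^+\cdot\vec q,\qquad \vec q\,'=q_0\omega^++\vec q\times\omega^- .$$
Insert \eqref{end}, multiply by $W^{3/2}$, and remove the factor $c_i$ from the equation for $q_i$, $i\ge1$. Since $c_1^2=1-c_2^2$ and $c_3^2=\nu^2-\delta c_2^2$, each of the four equations is affine in $c_2^2$. The constant terms agree by \eqref{ode} and \eqref{id1}. The coefficients of $c_2^2$ agree by the four identities \eqref{id2}, in that order.
\end{proof}

With $z=c_2^2$, the point $x(q)$ is
\begin{equation}\label{Phi}
\Phi(c,s)=\frac{\big(f_0^2,\ (1-z)f_1^2,\ zf_2^2,\ (\nu^2-\delta z)f_3^2\big)}{1-\delta zS^2}.
\end{equation}
Let $s_*(\nu)$ be the first positive zero of $f_0f_2$, and let $\ell=Cf_3/(Sf_0)$. Note that
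\begin{equation}\label{ell}
f_2=Sf_0\,(r+p\ell),\qquad Nf_1=Sf_0\,(p+r\ell).
\end{equation}

\begin{lemma}\label{zero}
The function $s_*$ is finite and continuous on $[0,\infty)$, and tends to $0$ at infinity. On $(0,s_*)$ the functions $f_0,\dots,f_3,S,N$ are positive, and $\partial_\nu\ell<0$ if $\nu>0$. At $s=s_*$ we have $S,f_3>0$, and there is $\nu_*>\sqrt\delta$ such that:
\begin{itemize}
\item[\rm(I)] for $\nu<\nu_*$, $f_0=0$ and $f_1,f_2,N,C>0$;
\item[\rm(II)] for $\nu>\nu_*$, $f_2=0$ and $f_0,f_1,N>0>C$;
\item[\rm(III)] for $\nu=\nu_*$, $f_0=f_1=f_2=C=0$.
\end{itemize}
Away from $\nu_*$ the function $s_*$ is analytic, with $s_*'>0$ on $(0,\nu_*)$ and $s_*'<0$ on $(\nu_*,\infty)$.
\end{lemma}

\begin{proof}
\emph{Signs.} We have $f_1''=-(\nu^2N^2+p^2C^2+r^2\nu^2S^2)f_1$. The coefficient in brackets is at least $r^2$, so $f_1$ has a positive zero. The six functions $f_0,\dots,f_3,S,N$ are positive for small $s>0$. Consider the first time at which one of them vanishes.

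At that time $f_3>0$ by \eqref{ode}. If $S=0$, then $N=1$ and $C=-1$, so $f_2<0$, which is impossible. By \eqref{id2}, $Nf_1>0$ unless $f_0=f_2=0$. Hence this time is $s_*$. If $\nu^2\le\delta$, then $C>0$ everywhere, and if $\nu^2>\delta$, then $N>0$ everywhere. The definition of $f_2$ now shows that the signs at $s_*$ are those of (I), (II) or (III), according as $C(s_*)$ is positive, negative or zero.

\emph{Variation in $\nu$.} Let $\nu>0$, and let $\ph$ solve \eqref{ham} with $\ph(0)=0$, $\ph'(0)=\nu$. Thus $(\sin\ph,\cos\ph,\ph')=(\nu S,C,\nu N)$. For $(X,Y,Z)=(f_0,f_1,\nu f_3)$ we have
$$X'=-pY\cos\ph,\quad Y'=pX\cos\ph-rZ\sin\ph,\quad Z'=rY\sin\ph,$$
and $\ph'Y=pX\sin\ph+rZ\cos\ph$. Put $J=\partial_\nu\ph$ and $\kappa=\int_0^sYJ$. Then
\begin{equation}\label{var}
\partial_\nu(X,Y,Z)=\kappa\,(p\sin\ph,\ -\ph',\ r\cos\ph),
\end{equation}
because both sides vanish at $s=0$ and solve the linearized system.

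Next, $J''=-\delta J\cos2\ph$ and $(\sin\ph)''=-(\nu^2+\delta\cos2\ph)\sin\ph$, so
$$\big(J'\sin\ph-J(\sin\ph)'\big)'=\nu^2J\sin\ph .$$
Hence $J/\sin\ph$ is positive and strictly increasing on $(0,s_*]$. As $Z=r\int_0^sY\sin\ph$, we get $0<r\kappa\sin\ph<JZ$ on this interval. Since $\ell=Z\cos\ph/(X\sin\ph)$, at its points with $X>0$ we obtain
\begin{align*}
X^2\sin^2\!\ph\ \partial_\nu\ell&=\kappa\sin\ph\cos\ph\,(rX\cos\ph-pZ\sin\ph)-JXZ\\
&<-\kappa\sin^2\!\ph\,(rX\sin\ph+pZ\cos\ph)=-\kappa\nu f_2\sin^2\!\ph\le0 .
\end{align*}

\emph{The three cases.} In case (I), $f_0'<0<\partial_\nu f_0$ at $s_*$ (the second inequality for $\nu>0$). In case (II), $f_2'<0$ by \eqref{id1} and $\partial_\nu f_2<0$ by \eqref{ell}. So these cases occur on open sets of values of $\nu$, on which $s_*$ is analytic and $s_*'$ has the stated sign. Case (I) holds for $\nu^2\le\delta$. For $\nu^2>\delta$ we have $\ph'\ge\sqrt{\nu^2-\delta}$ and $\ph(s_*)<\pi$, so $s_*\to0$ as $\nu\to\infty$. Since $|f_0'|\le p$, case (II) holds for large $\nu$.

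Let case (III) hold at $\nu_0$. Then $s_*$ is the first positive zero of both $C$ and $f_1$, and it is simple for both. So these zeros $s_C(\nu)$, $s_f(\nu)$ are smooth near $\nu_0$. The function $s_*$ is lower semicontinuous and $s_*\le s_f$, so it is continuous at $\nu_0$. By \eqref{var}, $f_0(s_C(\nu))$ vanishes at $\nu_0$ with derivative $p\kappa>0$.

For $\nu$ slightly below $\nu_0$ this gives $s_*<s_C$, which is case (I). For $\nu$ slightly above $\nu_0$ it gives $Nf_1=pSf_0>0$ at $s_C$, so $s_C<s_f$. Then $f_0$ is decreasing and positive on $(0,s_C]$, and $f_2>0$ there. Thus $s_*>s_C$, which is case (II). Every occurrence of (III) is therefore a passage from (I) to (II), and there is exactly one.
\end{proof}

\begin{lemma}
For $0<s<s_*$, the map $x=\Phi(c,s)$ satisfies
\begin{equation}\label{gauss}
2\,ds=\mu\ \xi(\ell)\cdot dx,\qquad \xi(\ell)=\Big(0,\ \frac{r\ell}{p+r\ell},\ \frac{p\ell}{r+p\ell},\ 1\Big),\qquad\mu=\frac N{prf_0f_3}>0 .
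\end{equation}
\end{lemma}

\begin{proof}
Put $y=qh(s)=h(-s)q$. By (A3), $ds=\langle y,dq\rangle$. The vector $H=\frac12(h(s)+h(-s))=\frac12(\bar qy+y\bar q)$ equals $q_0\vec y-y_0\vec q$, so $H\cdot d\vec q=q_0\,ds$. By \eqref{add}, $WH=(c_1C/p,\ c_2CN/r,\ c_3N/(pr))$. With \eqref{end} this gives
$$2f_0\,ds=\frac C{pf_1}\,dx_1+\frac{CN}{rf_2}\,dx_2+\frac N{prf_3}\,dx_3,$$
which is \eqref{gauss} by \eqref{ell}.
\end{proof}

By \eqref{ell} we have $\ell>-r/p$ for $0<s<s_*$. Hence
\begin{equation}\label{xi}
\xi_1<1,\qquad\xi_2<1,\qquad\delta\xi_1+r^2>0,\qquad \xi_1\text{ and }\xi_2-\xi_1\text{ have the sign of }\ell .
\end{equation}

\subsection{The cut locus and distance for $SO(3)$}

Evaluate all functions at $s=s_*(\nu)$, and define $A$, $B$, $b$ by
\begin{align}
A(p^2f_1^2)&=2s_*&&\text{for }0\le\nu\le\nu_*,\label{A}\\
B(\lambda)&=2s_*,\quad b(\lambda)=f_1^2,\quad\lambda=\delta\nu^2f_3^2-r^2f_1^2&&\text{for }\nu>\nu_* .\notag
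\end{align}
We check that this makes sense. On $(0,\nu_*)$ the derivative of $f_1(s_*(\nu))$ is $-\kappa\nu N-r\nu^2Sf_3s_*'<0$, and this function goes from $1$ to $0$. So $A$ is continuous and strictly decreasing on $[0,p^2]$.

For $\nu>\nu_*$, restrict \eqref{gauss} to $c_2=0$ and let $s\to s_*$. Then $\xi_1\to-r^2/\delta$, and we get $2\,ds_*=(\mu/\delta)\,d\lambda$. The endpoint tends to $e_3$ as $\nu\to\nu_*$ and to $e_0$ as $\nu\to\infty$. So $B$ and $b$ are analytic on $(0,\delta)$, $B$ is strictly increasing, and $b$ is positive and tends to $0$ at both ends. Set
\begin{gather*}
L(x)=\delta x_3-r^2x_1,\qquad \Lambda=\{x\in\Sigma:\ x_2=0,\ 0<L<\delta,\ x_1\le b(L)\},\\
\Gamma=\{x\in\Lambda:\ x_1=b(L)\},\qquad \reg=\Sigma\setminus\big(\{e_0\}\cup\Lambda\cup\{x_0=0\}\big).
\end{gather*}
The set $\reg$ is open in $\Sigma$.

\begin{theorem}\label{so3}
For the structure \eqref{sr} on $SO(3)$ the following hold.
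\begin{itemize}
\item[\rm(i)] The arc $(c,s)$ is minimizing if and only if $s\le s_*(\nu)$. The distance from $\pm1$ to $\pm q$ is therefore a function $D(x(q))$, and $D(\Phi(c,s))=2s$ for $s\le s_*$.
\item[\rm(ii)] The points $\Phi(c,s_*)$ fill the face $\{x_0=0\}$ for $\nu\le\nu_*$, and fill $\Lambda\subset\{x_0x_3>0\}$ for $\nu>\nu_*$. On the face $D=A(p^2x_1+r^2x_2)$, and on $\Lambda$ we have $D=B(L)$.
\item[\rm(iii)] The number $\#(x)$ of minimizers is $1$ on $\reg\cup\Gamma$. It is $2$ on $\Lambda\setminus\Gamma$ and on $\{x_0=0\}\setminus\{e_3\}$.
\item[\rm(iv)] $D$ is analytic on $\Sigma^\circ$ and $C^1$ on $\reg$, with $dD=\mu\,\xi(\ell)\cdot dx$. On $\reg\cap\{x_3=0\}$ we have $\ell>0$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) An arc longer than $2s_*$ has a proper subarc $(c,s_*)$. If $\nu\le\nu_*$, then $(-c,s_*)$ has the same endpoint in $SO(3)$, by \eqref{end}. If $\nu>\nu_*$, we can choose the subarc with $c_2\ne0$, and changing the sign of $c_2$ keeps the endpoint. By (A2) the long arc is not minimizing.

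Let $U=\{(c,s):c_1,c_2,c_3>0,\ 0<s<s_*\}$. We claim that $\Phi:U\to\Sigma^\circ$ is a diffeomorphism. The map is proper: some $x_i$ vanishes at each boundary point of $U$, and $x\to e_0$ as $\nu\to\infty$. By (A4) it suffices to show that $\partial_sx$, $\partial_zx$, $\partial_\nu x$ are independent, in the coordinates $(s,z,\nu)$.

By \eqref{gauss}, $\xi\cdot\partial_sx>0$ and $\xi\cdot\partial_zx=\xi\cdot\partial_\nu x=0$. Differentiate the last two relations in $\nu$ and $z$ respectively. Since $\ell$ does not depend on $z$ and $\partial_\nu\ell\ne0$, we find $\xi'\cdot\partial_zx=0$, where $\xi'=d\xi/d\ell$. Now $\xi_1',\xi_2'>0$, $\xi_1''=-2r\xi_1'/(p+r\ell)$ and $\xi_2''=-2p\xi_2'/(r+p\ell)$. Also $\partial_zx_2>0$ by \eqref{Phi}. So $G=\xi'\cdot\partial_\nu x$ satisfies
$$\partial_zG=-\partial_\nu\ell\ \xi''\cdot\partial_zx=\partial_\nu\ell\ \frac{2\delta\,\xi_2'\,\partial_zx_2}{(p+r\ell)(r+p\ell)}<0 .$$
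At $z=0$ we have $G=\xi_1'\,\partial_\nu(f_1^2)<0$ by \eqref{var}. Hence $G<0$ on $U$, and $\partial_\nu x$ is not a multiple of $\partial_zx\ne0$. The claim follows.

A minimizer ending over $\Sigma^\circ$ has $(|c_1|,|c_2|,|c_3|,s)\in U$, so by the claim its length is determined by $x$. Thus all arcs with these parameters in $U$ are minimizing. By continuity so are all arcs with $s\le s_*$.

(ii), (iii) For $\nu\le\nu_*$ and $s=s_*$, \eqref{id2} gives $rf_2=pNf_1$. Then \eqref{Phi} gives $p^2x_1+r^2x_2=p^2f_1^2$. These are the only minimizers ending over $\{x_0=0\}$. If $x\ne e_3$, then $x$ determines $\nu<\nu_*$, and next $z$, because $\partial_zx_2>0$. Each of the two representatives $\pm q$ then determines $c$.

For $\nu>\nu_*$ and $s=s_*$, \eqref{id2} gives $\delta Cf_3=-rNf_1$. Then \eqref{Phi} gives $L(x)=\lambda$. As $z$ runs over $[0,1]$, $x_1$ decreases strictly from $f_1^2$ to $0$. So the endpoints fill $\Lambda$, and $\pm q$ determines $c$ up to the sign of $c_2$. Moreover $c_2=0$ exactly on $\Gamma$.

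An arc with $0<s<s_*$ extends as a minimizer, so by (A2) it is the only minimizer to its endpoint. These endpoints therefore fill $\reg$.

(iv) On $\Sigma^\circ$ this follows from the claim and \eqref{gauss}. Each point of $\reg$ has one preimage in $\overline U$. It depends continuously on the point, since $\nu$ is bounded away from $e_0$. So the formula extends to $\reg$. If $x_3=0$, then $c_3=0$ and $\nu^2\le\delta$, so $C>0$.
\end{proof}

\subsection{Passing to $L(4,1)$}

Put
$$F=D-D\circ\sigma,\qquad V=\{F\le0\},\qquad E=\{F=0\},$$
and define
$$K^b=[E],\qquad K^a=[V\cap\{x_0=0\}],\qquad K^{loc}=[V\cap\Lambda].$$
Since $F\circ\sigma=-F$, every point of $PTS^2$ has a representative $q$ with $x(q)\in V$. The next statement is the covering argument of \cite{BR,BDMS}.

\begin{proposition}\label{quot}
Let $x=x(q)\in V$. Then $d(o,[q])=D(x)$. The number of minimizers from $o$ to $[q]$ is $\#(x)$ if $F(x)<0$, and $\#(x)+\#(\sigma x)$ if $F(x)=0$. The cut locus is $K=K^b\cup K^a\cup K^{loc}$.
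\end{proposition}

\begin{proof}
A curve from $o$ to $[q]$ has a unique lift to $SO(3)$ starting at the identity. The lift has the same length and ends at $\pm q$ or $\pm q\ii_n$. This proves the first two assertions. If $F(x)=0$, there are at least two minimizers, and $[q]\in K$ by (A2). If $F(x)<0$, the inequality persists nearby. So a minimizer to $[q]$ extends as a minimizer exactly when its lift does.
\end{proof}

\section{Proof of the main result}\label{s4}

Let $P=[(\ii_m+\ii_3)/\sqrt2]$. This is the antipode of the initial point, with the direction perpendicular to the initial one. Discs and triangles are meant in the topological sense.

\begin{theorem}\label{main}
Let $\beta>0$, $\beta\ne1$. The cut locus $K=K^b\cup K^a\cup K^{loc}$ of $o$ in $PTS^2$ has the following structure.
\begin{itemize}
\item[\rm(i)] $K^b$ is homeomorphic to the Klein bottle. It contains $P$, and exactly two points $Q_\pm$ of the circle $\{[e^{t\ii_3}]:t\in\R\}$.
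\item[\rm(ii)] $K^a$ is a closed disc with two boundary points identified at $P$. It meets $K^b$ exactly in its boundary $\partial K^a$, which contains $Q_\pm$.
\item[\rm(iii)] $K^{loc}\cup\{o\}$ is the union of two closed triangles $T_\pm$ sharing only their vertex $o$. The triangle $T_\pm$ meets $K^a\cup K^b$ exactly in its base, an arc of $K^b$ with $Q_\pm$ in its interior. If $\beta<1$, the base meets $K^a$ only at $Q_\pm$. If $\beta>1$, the base lies in $\partial K^a$ and $d(o,\cdot)$ is constant on it.
\item[\rm(iv)] The number of minimizers from $o$ is
\begin{itemize}
\item four at $P$, at $Q_\pm$ and, if $\beta>1$, on the whole open bases;
\item three at the remaining points of $\partial K^a$ and of the open bases;
\item one on the four open lateral sides of $T_\pm$, and outside $K$;
\item two at all other points of $K$.
\end{itemize}
\item[\rm(v)] The homeomorphism type of $K$ is constant for $\beta\in(0,1)$ and for $\beta\in(1,\infty)$. These two types differ from each other and from the type for $\beta=1$.
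\item[\rm(vi)] The diameter of $PTS^2$ is $A(1/2)$, with $A$ given by \eqref{A}. The only point at this distance from $o$ is $P$.
\end{itemize}
\end{theorem}

We first find directions in which $F$ is monotone. We then trace $E$ on the edges and faces of $\Sigma$, and finally glue the pieces.

\subsection{Monotonicity}

Put
$$w=\delta e_1+r^2e_3-p^2e_0,\qquad
v=\begin{cases}e_3-e_0&\text{if }\beta>1,\\ r^2(e_3-e_0)+\delta(e_3-e_2)&\text{if }\beta<1.\end{cases}$$

\begin{lemma}\label{mono}
\begin{itemize}
\item[\rm(a)] On $\Sigma$, $D$ is strictly increasing in each direction $e_3-e_i$, $i=0,1,2$. Hence $F$ is strictly increasing in the direction $e_3-e_m$.
\item[\rm(b)] On the face $\{x_1=0\}$, $F$ is strictly increasing in the direction $v$.
\item[\rm(c)] Along a segment of direction $w$ in the face $\{x_2=0\}$, $L$ is constant, and $D$ is constant in $\Lambda$ and strictly increasing outside $\Lambda$. The function $D\circ\sigma$ is constant along it if $\beta>1$, and strictly decreasing if $\beta<1$.
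\end{itemize}
\end{lemma}

\begin{proof}
We use Theorem \ref{so3} and \eqref{xi} throughout.

(a) The derivative is positive on $\reg$, so by continuity $D$ is nondecreasing everywhere. If it were constant on a segment, a subsegment would lie in $\{x_0=0\}$ or in $\Lambda$. In the first case $p^2x_1+r^2x_2$ strictly decreases along it. In the second case $L$ strictly increases. Both are impossible, as $A$ and $B$ are strictly monotone. Finally, $\sigma$ reverses $e_3-e_m$.

(b) $D$ is strictly increasing by (a). If $\beta<1$, then $D\circ\sigma=A(p^2x_0+r^2x_3)$ on this face, which is constant along $v$. If $\beta>1$, then $\sigma$ maps the face to $\{x_3=0\}$ and $v$ to $e_1-e_2$. At the points of $\reg$ in that face $\ell>0$, so $\xi_1<\xi_2$. These points are dense in the face, so $D\circ\sigma$ is nonincreasing.

(c) We have $L(w)=0$ and $\xi\cdot w=\delta\xi_1+r^2>0$, which gives the statement on $D$. If $\beta>1$, then on this face
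$$D\circ\sigma=A(p^2x_3+r^2x_0)=A(r^2+L).$$
If $\beta<1$, then $\sigma$ maps the interior of the segment into $\reg\cap\{x_3=0\}$, where
$$\xi\cdot\sigma w=r^2\xi_2-p^2\xi_1=-\frac{pr\delta\ell^2}{(p+r\ell)(r+p\ell)}<0 .\qedhere$$
\end{proof}

\subsection{The edges}

Let $y_0$ and $y_1$ be the midpoints of $[e_0,e_n]$ and $[e_m,e_3]$. Both are fixed by $\sigma$.

\begin{lemma}\label{edges}
We have $F<0$ on $[e_0,e_m]$ and $F>0$ on $[e_n,e_3]$. The only zeros of $F$ on $[e_0,e_n]$ and $[e_m,e_3]$ are $y_0$ and $y_1$. On $[e_0,e_3]$, $F$ has exactly one zero $y_*$.
\end{lemma}

\begin{proof}
A point over $[e_0,e_m]$ is reached by an arc of great circle of length $\rho\le\pi$ (Remark \ref{dict}). Any horizontal curve of length at most $\rho$ between the same points of $S^2$ has $\omega_n\equiv0$. So it ends over $[e_0,e_m]$, which is disjoint from its image $[e_n,e_3]$ under $\sigma$. This proves the first assertion.

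Along $[e_0,e_n]$, $D$ is strictly increasing because $\ell>0$. The same holds along $[e_m,e_3]$ by Lemma \ref{mono}(a). Since $\sigma$ reverses both edges, the second assertion follows.

On $[e_0,e_3]$ we have $F(e_0)<0<F(e_3)$. For $\beta>1$, Lemma \ref{mono}(b) ends the proof. Let $\beta<1$. For $0<\alpha<\pi$ put $q=e^{\alpha\ii_3/2}$ and $y=x(q)$, so that $\sigma y=(0,\cos^2\frac\alpha2,\sin^2\frac\alpha2,0)$. It suffices to show that $dF/d\alpha>0$ at every zero.

The point $q$ is reached by a minimizer with $\nu>\nu_*$, $s=s_*$ and $c=(0,1,c_3)$, $c_3>0$. It depends smoothly on $\alpha$. By \eqref{add} its covector satisfies $h_2(s)<0<h_3(s)$, and by (A3) we have $dD(y)/d\alpha=h_3(s)$.

The point $\ii_1q$ lies over $\sigma y$. It is reached by a smooth family of minimizers with $c_3=0$, hence with $|\dot\ph|\le\sqrt\delta<p$. So (A3) gives $|dD(\sigma y)/d\alpha|<1/r$. Thus $dF/d\alpha>0$ whenever $h_3(s)\ge1/r$, and it remains to prove:
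\begin{equation}\label{short}
\text{if } h_3(s)<1/r,\text{ then } D(\sigma y)<2s .
\end{equation}
For this we follow unit vectors transported by the geodesic, as in the almost-Riemannian problem on $S^2$ of \cite{BS}.

Normalize the first minimizer by $g(0)=1$. Since $c_1=0$, we have $g(-t)=\ii_1g(t)\ii_1^{-1}$. So $\zeta=\bar g\,\ii_1g$ satisfies
$$\zeta(0)=\ii_1,\qquad \zeta(s)=\ii_1q=(\cos\tfrac\alpha2,-\sin\tfrac\alpha2,0).$$
Both $\zeta$ and $h$ solve the equation $\dot\eta=\eta\times\omega$, whose flow consists of rotations. In particular $\zeta\perp h$. Let $\eta$ be the solution with $\eta(s)=(\sin\frac\alpha2,\cos\frac\alpha2,0)$. At time $s$, and hence at all times,
$$h=-\tau\eta+h_3(s)\,\zeta\times\eta,\qquad |h|^2\eta=-\tau h-h_3(s)\,\zeta\times h,$$
where $\tau>0$ because $h_2(s)<0$. As $h(0)=(0,1/r,h_3(0))$ with $h_3(0)>0$, we get
$$|h|^2\eta_2(0)=h_3(s)h_3(0)-\tau/r,\qquad \tau^2+h_3(s)^2=r^{-2}+h_3(0)^2 .$$
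If $h_3(s)<1/r$, then $\tau>h_3(0)$ and so $\eta_2(0)<0$. Therefore $\eta_2(t_1)=0$ for some $t_1\in(0,s)$.

Now $\eta_1(0)=0$ and $\dot\eta_1=-\eta_3\omega_2$, with $|\omega_2|<r$ almost everywhere. Hence $|\arcsin\eta_1(t_1)|<rt_1$. It follows that one of the constant controls $(0,\pm r,0)$ steers one of the vectors $\pm\ii_3$ to $\eta(t_1)$ in time less than $t_1$. Follow it by the original control on $[t_1,s]$. We obtain a horizontal curve of length less than $s$ from $1$ to a point $u$ with $\bar u\,\ii_3u=\pm\eta(s)$.

Conjugation by $\ii_3$ is an isometry fixing $1$. So the distance from $\ii_3u\ii_3^{-1}$ to $u$ is less than $2s$. This is the distance from $1$ to $\ii_3\bar u\,\ii_3^{-1}u=\mp\ii_3\eta(s)$, a point lying over $\sigma y$. This proves \eqref{short}.
\end{proof}

\subsection{The faces}

\begin{lemma}\label{faces}
The set $E\cap\{x_m=0\}$ is an arc from $y_0$ to $y_*$, and $E\cap\{x_n=0\}$ is an arc from $y_*$ to $y_1$. The set $(V\cap\Lambda)\cup\{e_0\}$ is a closed triangle. Its sides are $[e_0,y_*]$, the arc $(V\cap\Gamma)\cup\{e_0\}$, and the arc $E\cap\Lambda$. If $\beta>1$, then $L$ is constant on $E\cap\Lambda$.
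\end{lemma}

\begin{proof}
Put $L_*=L(y_*)$. Foliate $\{x_1=0\}$ by segments of direction $v$, and $\{x_2=0\}$ by segments of direction $w$. By Lemma \ref{mono}, a segment meets $E$ if and only if $F\le0$ at its start and $F\ge0$ at its end. Lemma \ref{edges} identifies these segments:
\begin{center}\small
\begin{tabular}{ccccl}
&face&start on&end on&meet $E$ if and only if\\\hline
$\beta<1$&$x_1=0$&$[e_0,e_2]$&$[e_0,e_3]\cup[e_3,e_2]$&they end in $[y_*,e_3]\cup[e_3,y_1]$\\
$\beta<1$&$x_2=0$&$[e_1,e_0]\cup[e_0,e_3]$&$[e_1,e_3]$&they start in $[y_0,e_0]\cup[e_0,y_*]$\\
$\beta>1$&$x_1=0$&$[e_0,e_2]$&$[e_2,e_3]$&they start in $[e_0,y_0]$\\
$\beta>1$&$x_2=0$&$[e_1,e_0]\cup[e_0,e_3]$&$[e_1,e_3]$&$L(y_1)\le L\le L_*$
\end{tabular}
\end{center}
In the first three rows $F$ is strictly increasing, so each of these segments carries one zero. It varies continuously because $E$ is compact. This gives the arcs.

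In the last row, the zero set on the segment $L=L_*$ is $\Lambda\cap\{L=L_*\}$. In particular $F>0$ at the end of that segment, so $L(y_1)<L_*$. For $L(y_1)\le L<L_*$ there is one zero, and it lies beyond $\Lambda$. As $L\uparrow L_*$, it must therefore tend to the point of $\Gamma$ with $L=L_*$. So we again obtain an arc. Moreover $V\cap\Lambda=\Lambda\cap\{L\le L_*\}$, which completes the case $\beta>1$.

Let $\beta<1$. For $0<\lambda\le L_*$, let $a(\lambda)$ be the value of $x_1$ at the zero of $F$ on the segment $\{x_2=0,\ L=\lambda\}$. Then
$$V\cap\Lambda=\{x_2=0,\ 0<L\le L_*,\ x_1\le\min(a(L),b(L))\}.$$
The function $a$ vanishes only at $L_*$. We have $b<a$ for small $\lambda$, since $F(e_0)<0$. It remains to show that the graphs of $a$ and $b$ meet only once.

Suppose that $b(\lambda)\le a(\lambda)$, and let $0<\lambda'<\lambda$. The point of $\Gamma$ with $L=\lambda$ lies in $V$. So the arc $(c,s_*)$ with $c=(1,0,\nu)$ that reaches it is minimizing in $PTS^2$. By (A2) and homogeneity, its central subarcs $(c,s)$, $0<s<s_*$, are unique minimizers in $PTS^2$. Hence $F<0$ at the points $\Phi(c,s)$, which lie in $\{x_2=0\}\setminus\Lambda$. Along them $L$ passes from $0$ to $\lambda$, so one of them has $L=\lambda'$. At that point $b(\lambda')<x_1<a(\lambda')$. Thus $b<a$ on $(0,\lambda)$, as required.
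\end{proof}

\subsection{Proof of Theorem \ref{main}}

(i) By Lemmas \ref{edges} and \ref{faces} and the symmetry $\sigma$, the set $E\cap\partial\Sigma$ is a Jordan curve. It has one arc in each face, and its corners $y_0,y_*,y_1,\sigma y_*$ are its only points on the edges.

By Lemma \ref{mono}(a), the projection $x\mapsto(x_0,x_n)$ is injective on $E$. On $\Sigma^\circ$ the derivative of $F$ along $e_3-e_m$ is positive, so the image of $E\cap\Sigma^\circ$ is open in the plane. This image is bounded, and it is nonempty because $[y_0,y_1]\subset E$. It is disjoint from the projected Jordan curve, and its frontier lies in that curve. So it is the inside of the curve. By the Schoenflies theorem, $E$ is a closed disc, which we view as a quadrilateral.

The preimage of $E$ in $S^3$ consists of $16$ copies of $E$, indexed by the signs of the $q_i$. Two copies meet along each side and four around each corner. It is thus a closed connected surface, with Euler characteristic $16-32+16=0$.

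Orient the interior of each copy as the boundary of $\{F<0\}$. The reflection $q_i\mapsto-q_i$ preserves $F$ and reverses the orientation of $S^3$. So it exchanges two adjacent copies, fixing their common side and reversing orientation. This means that the orientations fit together, and the surface is a torus.

Right multiplication by $\ii_n$ generates a free action on this torus. It preserves the orientation of $S^3$ and changes the sign of $F$, so it reverses the orientation of the torus. The quotient $K^b$ is a closed non-orientable surface with Euler characteristic $0$, that is, a Klein bottle. Finally $[\{y_1\}]=\{P\}$, and $[\{y_*\}]$ consists of two points $Q_\pm$.

(ii) The set $E\cap\{x_0=0\}=\sigma(E\cap\{x_n=0\})$ is an arc from $\sigma y_*\in[e_n,e_m]$ to $y_1\in[e_m,e_3]$. So $V\cap\{x_0=0\}$ is a triangle with vertices $e_m,\sigma y_*,y_1$, on which $x_m>0$. Its preimage in $SO(3)$ is a closed disc made of four copies around $\pm\ii_m$. The boundary of this disc is the part where $F=0$. Two of its points are identified in $PTS^2$ only if both $x$ and $\sigma x$ lie in the triangle. This means $x_0=x_n=0$ and $F=0$, that is, $x=y_1$. The two points over $y_1$ both project to $P$.

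(iii) We have $x_0x_3>0$ on $\Lambda$ and $x_0x_3=0$ on $\sigma\Lambda$. So the preimage of $V\cap\Lambda$ in $SO(3)$ projects injectively to $PTS^2$. It has two components, distinguished by the sign of $q_0q_3$. After adding $o$, each is the double of the triangle of Lemma \ref{faces} along $[e_0,y_*]$. These doubles are $T_\pm$. Their bases lie over $E\cap\Lambda$, and their lateral sides over $\Gamma\cup\{e_0\}$.

A point over $x\in V\cap\Lambda$ belongs to $K^b$ if and only if $F(x)=0$. It belongs to $K^a$ if and only if $F(x)=0$ and $x_n=0$. For $\beta>1$ we have $n=2$, so this holds on the whole base, where $D=B(L_*)$. For $\beta<1$ we have $n=1$, so it holds only for $x=y_*$.

(iv) Note that $e_3\notin V$, and apply Proposition \ref{quot} and Theorem \ref{so3}(iii). Off $K^b$ they give the stated numbers directly. On $K^b$ the number is $2$, increased by one for each of $x$ and $\sigma x$ that lies in $\{x_0=0\}\cup(\Lambda\setminus\Gamma)$. At least one of them does exactly on $\partial K^a$ and on the open bases. By (ii) and (iii), both do exactly at $P$ and at the points of the open bases that lie in $K^a$.

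(v) The cells found above, and the way they are glued, depend only on the sign of $\beta-1$. For $\beta<1$, all but finitely many points of $K$ have a neighborhood that is a book with one, two or three pages. For $\beta>1$, every point of the open bases has a neighborhood that is a book with four pages: two from $K^b$, one from $K^a$ and one from $K^{loc}$. Local homology distinguishes these cases. For $\beta=1$ the cut locus is one-dimensional near $o$ \cite{BR}, whereas for $\beta\ne1$ no open subset of $K$ is an arc.

(vi) By homogeneity, the diameter is the maximum of $\hat D=\min(D,D\circ\sigma)$ on $\Sigma$. In both cases $p^2x_1+r^2x_2=1/2$ at $y_1$, so $\hat D(y_1)=A(1/2)$.

Let $\beta<1$, so that $r=1$. Moving in the direction $e_3-e_0$ up to the face $\{x_0=0\}$ gives
$$D(x)\le A(p^2x_1+x_2),\qquad D(\sigma x)\le A(p^2x_0+x_3).$$
The two arguments have sum $1+\delta(x_0+x_1)$. If $\hat D(x)\ge A(1/2)$, both are at most $1/2$. This forces $x=y_1$.

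Let $\beta>1$, and let $x$ maximize $\hat D$. The direction $e_1+e_3-e_0-e_2$ is fixed by $\sigma$. On $\Sigma^\circ$ the derivative of $D$ along it is $\mu(1+\xi_1-\xi_2)$, which is positive by \eqref{xi}. So $x_0x_2=0$, and after applying $\sigma$ we may assume $x_2=0$.

Move from $x$ in the direction $w$ to a point $x'\in[e_1,e_3]$. By Lemma \ref{mono}(c), $x'$ also maximizes $\hat D$. By Lemma \ref{mono}(a), $x'=y_1$. If $x\ne y_1$, the last part of the segment lies outside $\Lambda$, so $D(x)<D(y_1)$, a contradiction. \qed

\begin{remark}
The cut time of a geodesic from $o$ is the smaller of $2s_*(\nu)$ and the first zero of $F$ along its lift. At $Q_\pm$, two of the four minimizers have $\nu>\sqrt\delta$ and the other two have $\nu<\sqrt\delta$. So the reflections of the pendulum \eqref{ham}, which preserve $\nu$, do not account for $K^b$.
\end{remark}

\begin{remark}
The geodesic $e^{rt\ii_2/2}$ has $\nu=\sqrt\delta$, and shows that $A(r^2)=\pi/r$. Hence for $\beta=\sqrt2$ the diameter is exactly $\pi\sqrt2$.
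\end{remark}

\appendix
\section{Standard facts}

Let a compact connected 3-manifold carry an analytic contact sub-Riemannian structure. For (A1), (A3) and (A4), see \cite{ABB}.
\begin{itemize}
\item[(A1)] The distance is continuous, and any two points are joined by a minimizer. Every unit speed minimizer is the projection of a normal extremal, and is analytic.
\item[(A2)] A proper subarc of a minimizer is the only minimizer between its endpoints. Indeed, replacing it by another one gives a minimizer that agrees with the first on an interval, hence everywhere by analyticity.
\item[(A3)] For a smooth family of unit speed geodesics from a fixed point, the differential of the length is the pull-back of the final covector by the endpoint map. For \eqref{sr} it is $\langle h,2\bar q\,dq\rangle$.
\item[(A4)] (Hadamard) A proper local diffeomorphism from a connected manifold to a simply connected manifold is a diffeomorphism.
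\end{itemize}
In \cite{BR} the cut locus is defined as the set of points reached by at least two minimizers. For $\beta=1$ this agrees with our definition. For $\beta\ne1$, Theorem \ref{main}(iv) shows that this set is $K$ without the four open lateral sides of $T_\pm$.

\begin{thebibliography}{99}
\bibitem{ABB} A. Agrachev, D. Barilari, U. Boscain, \emph{A Comprehensive Introduction to Sub-Riemannian Geometry}, Cambridge University Press, 2020.
\bibitem{BDMS} E. J. Bekkers, R. Duits, A. Mashtakov, Yu. Sachkov, Vessel tracking via sub-Riemannian geodesics on $\R^2\times P^1$, arXiv:1704.04192.
\bibitem{BS} I. Yu. Beschastnyi, Yu. L. Sachkov, Sub-Riemannian and almost-Riemannian geodesics on $SO(3)$ and $S^2$, arXiv:1409.1559.
\bibitem{BR0} U. Boscain, F. Rossi, Invariant Carnot--Caratheodory metrics on $S^3$, $SO(3)$, $SL(2)$ and lens spaces, \emph{SIAM J. Control Optim.} 47 (2008); arXiv:0709.3997.
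\bibitem{BR} U. Boscain, F. Rossi, Projective Reeds--Shepp car on $S^2$ with quadratic cost, \emph{ESAIM: COCV} 16 (2010), 275--297.
\bibitem{GT} H. Geiges, N. Thies, Klein bottles in lens spaces, arXiv:2205.04909.
\bibitem{MDSBB} A. Mashtakov, R. Duits, Yu. Sachkov, E. J. Bekkers, I. Beschastnyi, Tracking of lines in spherical images via sub-Riemannian geodesics in $SO(3)$, arXiv:1604.03800.
\bibitem{MS} I. Moiseev, Yu. L. Sachkov, Maxwell strata in sub-Riemannian problem on the group of motions of a plane, \emph{ESAIM: COCV} 16 (2010), 380--399.
\bibitem{Po} A. V. Podobryaev, Cut loci and diameters of the Berger lens spaces, arXiv:2603.27769.
\bibitem{Sa} Yu. L. Sachkov, Conjugate and cut time in the sub-Riemannian problem on the group of motions of a plane, \emph{ESAIM: COCV} 16 (2010), 1018--1039; Cut locus and optimal synthesis in the sub-Riemannian problem on the group of motions of a plane, \emph{ESAIM: COCV} 17 (2011), 293--321.
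\end{thebibliography}

\end{document}
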